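# The Hamiltonian p-median Problem: Which Quasi-Hamiltonian Cycle and Restricted Cut Inequalities Define Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the convex hull of the partitions of the undirected complete graph on $n$ vertices into $p$ cycles of length at least three. Barbato and Gouveia introduced the quasi-Hamiltonian cycle inequalities for this polytope. They proved that the shortest admissible cycles give facets when their length is odd, $p\ge3$ and $n\ge3p+3$, and asked for a full characterization. We give one for all $p\ge2$ and $n\ge3p$. A Hamiltonian cycle gives a facet exactly when $p\ge3$ and $n\ge6p-3$. Apart from explicit exceptions of length at most six, any other admissible cycle $C$ gives a facet exactly when $n-|C|$ is not a multiple of three and $|C|\le2(n-3p)+5$. For $n\ge3p+2$, an explicit lifting removes this upper bound on the length. We also place the restricted cut and 3-cut constraints of the same authors in a larger family of multi-cut constraints and determine its facet-defining members.

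**Keywords—** Hamiltonian p-median problem; polyhedral combinatorics; facet; cycle inequality; lifting

## 1 Introduction

The *Hamiltonian p-median problem* (HpMP) asks for $p$ vertex-disjoint cycles of minimum total weight covering the $n$ vertices of an edge-weighted complete graph. It was proposed by Branco and Coelho [4] as a location-routing model. Its extreme cases are the traveling salesman problem ($p=1$) and the partition into triangles ($n=3p$). We consider the undirected variant in which every cycle has at least three vertices, and we denote by $\mathcal X_p^n$ the convex hull of its solutions in the space of edge variables.

**Motivations and contributions of the paper.** A formulation in edge variables must exclude the 2-factors with fewer than $p$ cycles. For this purpose Barbato and Gouveia [2] introduced the *quasi-Hamiltonian cycle* (QHC) inequalities, one for every cycle of length between $n-3p+4$ and $n$. Their facet theorem concerns one of these $3p-3$ lengths, the smallest, and requires it to be odd. They leave the other cases open.

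We decide the question for every admissible length and all $p\ge2$, $n\ge3p$ (Proposition 1). Parity turns out to play no role. When $p\ge3$ and $n\ge6p-3$, exactly $2p-1$ of the lengths give facets. One of them is $n$, although Hamiltonian cycles never give facets for $p=2$ [8].

A QHC inequality may fail to define a facet because its tight solutions cannot use the long chords of the cycle. We show that all these chords can be given coefficient $1/2$ simultaneously. The resulting inequality defines a facet whenever $n\ge3p+2$ and the number of vertices outside the cycle is not a multiple of three (Propositions 2 and 3).

Finally, we characterize the facets in the second family of [2], the restricted cut and 3-cut constraints for $p=\lfloor n/3\rfloor$. We do so within a larger family, which contains facets for all $3p+2\le n\le5p-5$ (Proposition 4).

**Outline.** Section 2 discusses earlier work, and Section 3 gives the notation and the basic tools. Section 4 treats the QHC inequalities and their lifting, and Section 5 the multi-cut constraints. The longer proofs are given in full in Appendices A–D.

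## 2 Literature Review

We concentrate on polyhedral results. For extended formulations and algorithms, see [1, 3, 7].

Glaab and Pott [6] study the dimension and the basic facets of a polytope for the directed problem. The polytope $\mathcal X_p^n$ is investigated by Hupp and Liers [8], who obtain facets from 2-matching inequalities. As reported in [2], they also state that the Hamiltonian cycle inequalities do not define facets for $p=2$. Gollowitzer *et al.* [7] use the edge formulation computationally and add inequalities associated with cycle covers.

The closest work is [2], which contains two facet theorems. Its Proposition 3 covers the QHC inequalities with $|C|=n-3p+4$ odd, $p\ge3$ and $n\ge3p+3$. Its Proposition 5 covers the restricted cut constraints with $n=3p+1$, $p\ge3$ and shores of at least five vertices. The authors give a counting argument suggesting that the Hamiltonian cycle inequalities are weak for every $p$. They expect the cycles with $n-|C|\equiv2\pmod3$ to give strong inequalities. Their open questions include necessary and sufficient facet conditions for both families, and multi-cut constraints for $p<\lfloor n/3\rfloor$.

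For $n=3p$ the solutions are the partitions into cliques of size three. This case therefore belongs to the equipartition problems studied by Mitchell [10] and by Labbé and Özsoy [9], where related cycle and clique inequalities occur. We include it to make the classifications complete, without claiming priority for it.

Our proofs use the standard indirect method (see, *e.g.*, [5]), which [2] applies to the restricted cut constraints.

## 3 Starting Formulation and Preliminary Results

Let $G=(V,E)$ be the complete graph on $n$ vertices. Throughout,
$$p\ge2,\qquad t:=n-3p\ge0.$$
A *solution* is a partition of $V$ into $p$ cycles, identified with its incidence vector. Each of its cycles has at most $t+3$ vertices. We write $E(U)$ for the set of edges inside $U$, $\delta(U)$ for the cut of $U$, and $\chi^F$ for the incidence vector of $F\subseteq E$. We put $x(F)=\sum_{e\in F}x_e$.

The formulation of [7, 8] consists of binary conditions, inequalities that forbid more than $p$ cycles, and
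$$x(\delta(v))=2\qquad\forall v\in V,\tag{1}$$
$$x(H)\le n-p\qquad\forall H\text{ Hamiltonian cycle of }G.\tag{2}$$

A vector $a\in\mathbb R^E$ is *additive on* $U$ if there are numbers $\mu_v$ with $a_{uv}=\mu_u+\mu_v$ for all $uv\in E(U)$. The vectors additive on $V$ form the row space $\mathcal L$ of (1), which has dimension $n$. For $|U|\ge3$, additivity on $U$ is equivalent to
$$a_{uv}+a_{u'v'}=a_{uv'}+a_{u'v}\tag{3}$$
for all quadruples $(u,u';v,v')$ of distinct vertices of $U$. To see that (3) suffices, subtract an additive vector so that $a$ vanishes on the edges of $E(U)$ at some vertex $z$ and on one further edge of $E(U)$. Then (3) with $u'=z$ shows that adjacent edges of $E(U\setminus\{z\})$ have equal weights, so all weights vanish.

**Lemma 1.** *Let $k\ge1$ and $|U|\ge3k$. If all partitions of $U$ into $k$ cycles have the same $a$-weight, then $a$ is additive on $U$.*

*Proof.* The case $|U|=3$ is trivial. If $|U|>3k$, any four vertices $u,v,v',u'$ are consecutive on a cycle of some partition. Exchanging $v$ and $v'$ gives (3).

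Let $|U|=3k\ge6$. Fix $v,v'$ and put $f(u)=a_{uv}-a_{uv'}$. Exchanging $v$ and $v'$ between the triangles $\{u_1,u_2,v\}$ and $\{u_3,u_4,v'\}$ gives $f(u_1)+f(u_2)=f(u_3)+f(u_4)$. The same equation holds with $u_2$ and $u_3$ interchanged, so $f(u_2)=f(u_3)$. This is (3). □

Taking $U=V$ gives $\dim\mathcal X_p^n=n(n-3)/2$ for all $n\ge3p$. This is the dimension formula quoted in [2] from [8].

Let $bx\le b_0$ be valid for $\mathcal X_p^n$. A solution is *tight* if it attains equality. Suppose that tight solutions exist, and let $\mathcal A$ be the space of vectors $a$ for which $ax$ is the same on all of them. The induced face has dimension $|E|-\dim\mathcal A$, and $\mathcal A\supseteq\mathcal L+\mathbb Rb$. This yields the following criterion.

**Lemma 2.** *The inequality defines a facet if and only if $b\notin\mathcal L$ and $\mathcal A=\mathcal L+\mathbb Rb$. In particular, it does not define a facet if*

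*(a) some $a\in\mathcal A$ violates (3) at a quadruple at which $b$ satisfies (3), or*

*(b) there are fewer than $n(n-3)/2$ tight solutions.*

When proving that $a\in\mathcal L+\mathbb Rb$, we freely subtract elements of $\mathcal L$ from $a$.

## 4 Quasi-Hamiltonian Cycle Inequalities

Let $C$ be a cycle of length $m\ge n-3p+4$, and let $W=V\setminus V(C)$. Write
$$|W|=3h+s\quad\text{with }s\in\{0,1,2\},\qquad q=p-h.$$
The bound on $m$ is equivalent to $q\ge2$. The QHC inequality, shown to be valid in [2], is
$$x(C)\le m-q.\tag{4}$$
For $m=n$ it coincides with (2). We will often use the identity
$$m=3q+t-s.\tag{5}$$

### 4.1 Characterization of the Facets

**Proposition 1.** *Let $p\ge2$, $n\ge3p$, and let $C$ be a cycle of length $m\ge n-3p+4$. Inequality (4) defines a facet of $\mathcal X_p^n$ if and only if one of the following holds:*

*(i) $m=n$, $p\ge3$ and $n\ge6p-3$;*

*(ii) $n-m$ is not a multiple of $3$, $m\le2(n-3p)+5$, and $(n,p,m)$ is none of $(3p,p,5)$, $(6,2,4)$, $(7,2,6)$.*

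The proof is in Appendix B. In particular, the shortest admissible cycles give facets for every $(n,p)\ne(6,2)$.

The proof rests on a description of the tight solutions. Number the vertices of $C$ consecutively by $\mathbb Z_m$. An *arc* $[u,v]$ is the path $u,u+1,\dots,v$ of $C$, possibly a single vertex, and $|A|$ denotes the number of vertices of an arc $A$. A *chord* is an edge of $E(V(C))\setminus C$. A *split* is a partition of $V(C)$ into $q$ arcs, and its *gaps* are the $q$ edges of $C$ between consecutive arcs.

To *close* an arc $A$ with *load* $j$ is to complete it to a cycle through $j$ vertices of $W$. This requires $|A|+j\ge3$. An arc of load $0$ is closed by the chord joining its ends.

**Lemma 3.** *The tight solutions of (4) are exactly those obtained as follows. Choose a split. Close its arcs, using distinct vertices of $W$, with total load at most $s$ (exactly $s$ if $h=0$). Partition the rest of $W$ into $h$ cycles.*

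*Proof.* At most $h$ cycles of a solution $x$ lie in $W$, so at least $q\ge2$ of them meet $V(C)$. Hence $x$ does not contain $C$, and its edges in $C$ divide $V(C)$ into $m-x(C)$ arcs, each contained in one cycle. Equality holds in (4) if and only if exactly $q$ cycles meet $V(C)$ and each contains one arc. The other $h$ cycles then use at least $3h$ vertices of $W$. □

By (5), tight solutions always exist.

### 4.2 Lifting the Long Chords

Consider $n=20$ and $p=6$. No cycle of a solution has more than five vertices, so a chord whose ends are at distance at least five along $C$ cannot close an arc. A cycle using such a chord contains at least two arcs, and this creates slack in (4).

In general, call a chord *long* if its ends are at distance at least $t+3$ in $C$. Let $D$ be the set of long chords. It is empty exactly when $m\le2t+5$. The *lifted QHC inequality* is
$$x(C)+\tfrac12x(D)\le m-q.\tag{6}$$

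**Proposition 2.** *Inequality (6) is valid for $\mathcal X_p^n$ for every cycle $C$ of length at least $n-3p+4$.*

*Proof.* Let $x$ be a solution and $K$ one of its cycles meeting $V(C)$. Suppose that $K$ contains $\nu_K$ of the $m-x(C)$ arcs determined by $x$, and $d_K$ long chords. Then $d_K\le\nu_K$. If $\nu_K=1$, a chord in $K$ joins the ends of an arc with at most $t+3$ vertices, so $d_K=0$. In all cases $\nu_K-d_K/2\ge1$. At least $q$ cycles meet $V(C)$, and summing over them gives $m-x(C)-x(D)/2\ge q$. □

**Proposition 3.** *Let $p\ge2$, $n\ge3p+2$, and let $C$ be a cycle of length $m\ge n-3p+4$ such that $n-m$ is not a multiple of $3$. Then (6) defines a facet of $\mathcal X_p^n$.*

The proof is in Appendix C. Table 1 illustrates Propositions 1 and 3.

*Table 1: Cycle lengths giving facets for $n=20$.*

| $p$ | Admissible | Facets in [2] | All facets of type (4) | Further facets by Proposition 3 |
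|---|---|---|---|---|
| 2 | 18–20 | – | 18, 19 | – |
| 3 | 15–20 | 15 | 15, 16, 18, 19, 20 | – |
| 4 | 12–20 | – | 12, 13, 15, 16, 18, 19 | – |
| 5 | 9–20 | 9 | 9, 10, 12, 13, 15 | 16, 18, 19 |
| 6 | 6–20 | – | 6, 7, 9 | 10, 12, 13, 15, 16, 18, 19 |

## 5 Restricted Cut and Multi-Cut Constraints

Let $n=15$ and $p=4$, and divide $V$ into three sets of five vertices. Each set has room for only one cycle, so some cycle of every solution visits two sets. This is the argument used in [2] for $p=\lfloor n/3\rfloor$, and the example shows that it also applies to smaller $p$.

In general, let $S_1,\dots,S_k$, with $k\ge2$, be a partition of $V$ into nonempty *shores*. Let $\delta(S_1,\dots,S_k)$ be the set of edges between different shores, and write $|S_i|=3h_i+s_i$ with $s_i\in\{0,1,2\}$. If $\sum_ih_i\le p-1$, some cycle of every solution is not contained in a shore. Therefore
$$x(\delta(S_1,\dots,S_k))\ge2\tag{7}$$
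is valid for $\mathcal X_p^n$.

For $k=2$ the hypothesis says that $s_1+s_2\ge t+3$. Thus either $n=3p$ and $\{s_1,s_2\}=\{1,2\}$, or $n=3p+1$ and $s_1=s_2=2$. In both cases $h_1+h_2=p-1$. Apart from singleton shores, these are the restricted cut constraints of [2]. The restricted 3-cut constraints of [2] are the case $n=3p+2$, $k=3$, $(s_1,s_2,s_3)=(2,2,1)$.

**Proposition 4.** *Let $p\ge2$, $n\ge3p$ and $\sum_ih_i\le p-1$. Inequality (7) defines a facet of $\mathcal X_p^n$ if and only if one of the following holds:*

*(i) $k=2$, $n=3p$, and both shores have at least five vertices;*

*(ii) $k=2$ and $n=3p+1$;*

*(iii) $k\ge3$, $\sum_ih_i=p-1$, $h_i\ge1$ for all $i$, and $s_i+s_j\ge3$ for all $i\ne j$.*

The proof is in Appendix D. Case (ii) with both shores of size at least five is Proposition 5 of [2].

By (iii), a restricted 3-cut constraint defines a facet exactly when each shore has at least four vertices. Moreover, partitions as in (iii) exist whenever $3p+2\le n\le5p-5$. Indeed, $k=\lceil(t+3)/2\rceil$ then satisfies $3\le k\le p-1$. Take positive $h_i$ with sum $p-1$, and let all $s_i$ equal $2$, except for one equal to $1$ if $t$ is even.

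## 6 Conclusion

We have determined, for all $p\ge2$ and $n\ge3p$, which QHC inequalities and which restricted cut and multi-cut constraints define facets of $\mathcal X_p^n$. When $n\ge3p+2$, every admissible cycle with $3\nmid n-|C|$ gives a facet, either directly or after its long chords are lifted.

We have not given facet-defining strengthenings of the other QHC inequalities that fail to define facets. We have also not tested (6) and (7) computationally. Since (6) dominates (4), any violated QHC inequality found by the routines of [2] can be replaced by its lifted form.

## A Equations Satisfied by the Tight Solutions of (4)

The following lemma is used for both Proposition 1 and Proposition 3.

**Lemma 4.** *Let $s\ne0$, and suppose that one of the following holds: $t\ge2$; or $t=1$ and $s=2$; or $t=1$, $m=6$ and $h\ge1$. If $ax$ is constant on the tight solutions of (4), then $a$ agrees outside $D$ with a vector of $\mathcal L+\mathbb R\chi^C$.*

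*Proof.* All solutions below are built by Lemma 3, and unspecified loads are $0$. Put $c_i=a_{i,i+1}$. For an arc $A$ with $3\le|A|\le m-1$, let $\gamma(A)$ be the weight of the chord joining its ends.

**Step 1: we may assume that $a$ vanishes on all edges meeting $W$.** For distinct $w,w'\in W$ and $u\in V(C)$, put $f(u)=a_{uw}-a_{uw'}$. It suffices to arrange that $a=0$ on $E(W)$ and that all these functions $f$ vanish. Then $a_{uw}$ depends only on $u$, and it is removed by subtracting multiples of the vectors $\chi^{\delta(u)}$, $u\in V(C)$. If $|W|=1$ there is nothing to arrange.

*Case $s=1$, $h\ge1$.* Here $m\ge3q$, so all loads can be $0$, with $W$ partitioned arbitrarily into $h$ cycles. By Lemma 1 we may assume that $a=0$ on $E(W)$. Now take a split containing $[u,u+d]$, $d\in\{1,2\}$, whose other arcs have at least three vertices, and close $[u,u+d]$ through $w$. Exchanging $w$ and $w'$ gives $f(u)+f(u+d)=0$. Thus any two of $f(u)$, $f(u+1)$, $f(u+2)$ sum to zero, and $f=0$.

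*Case $s=2$.* Here $m-2\ge3(q-1)$, so $[u,u+1]$ belongs to a split whose other arcs have at least three vertices. Closing it through $w$ and $w'$ in both orders gives $f(u)=f(u+1)$. Hence $f$ is constant.

If $h=0$, subtract $\mu_w\chi^{\delta(w)}+\mu_{w'}\chi^{\delta(w')}$, where $\mu_w+\mu_{w'}=a_{ww'}$ and $\mu_w-\mu_{w'}=f$.

If $h\ge1$, we can also close $[u,u+1]$ through $w$ alone. By Lemma 1, $a$ is additive on every $W\setminus\{w\}$. Since $|W|\ge5$, condition (3) holds throughout $W$, and we may assume that $a=0$ on $E(W)$. Exchanging $w$ and $w'$ now gives $f(u)+f(u+1)=0$, so $f=0$.

After Step 1, the weight of a tight solution is
$$ax=a(C)-\sum_{\{i,i+1\}\text{ gap}}c_i+\sum_{A\text{ of load }0}\gamma(A).\tag{8}$$
If $|W|=1$, then $\chi^{E(V(C))}\in\mathcal L$, so we may still subtract a constant from all weights in $E(V(C))$. Steps 2–4 exclude the case $|W|=1$, $q=2$, which is treated in Step 5.

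**Step 2: we may assume that $\gamma(A)=0$ whenever $3\le|A|\le t+2$.**

*Case $s=1$, $h\ge1$.* We have $m-|A|\ge3(q-1)$, so $A$ belongs to a split whose arcs all have at least three vertices. Compare the loads $0$ and $1$ on $A$ in (8).

*Case $s=2$.* We have $m-|A|\ge2+3(q-2)$. Complete $A$ to a split by an arc $B$ with $|B|\ge2$ and $q-2$ arcs of three vertices. Compare the loads $(0,2)$ and $(1,1)$ on $(A,B)$.

*Case $|W|=1$, $q\ge3$.* Here $t\ge2$. Let $B$ be an arc of three vertices immediately before or after $A$. Since $m-|A|-3\ge3(q-2)$, both belong to a split whose arcs all have at least three vertices. Moving the load from $A$ to $B$ gives $\gamma(A)=\gamma(B)$. Taking $|A|=3$ and $|A|=4$ shows that $u\mapsto\gamma([u,u+2])$ has periods $3$ and $7$, so it is constant. Hence all the values $\gamma(A)$ under consideration are equal, and we subtract their common value on $E(V(C))$.

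**Step 3: all $c_i$ are equal.** Suppose first that $s=2$ or $t\ge2$. Take two splits starting at the same vertex, whose arcs have the successive sizes
$$(4-s,\ t+2,\ 3,\dots,3)\qquad\text{and}\qquad(5-s,\ t+1,\ 3,\dots,3).$$
In both, give load $1$ to each of the first $s$ arcs. By Step 2, the last sum in (8) vanishes. The splits differ by moving one gap by one position, and the starting vertex is arbitrary. Hence $c_i=c_{i+1}$ for all $i$.

In the remaining case, $t=s=1$, $m=6$ and $q=2$. The splits with sizes $(3,3)$ show that $c_i+c_{i+3}$ is a constant $\kappa$. The chord $\{i+1,i+4\}$ closes two different arcs of four vertices. Giving load $1$ to the complementary arc in each case yields $c_i+c_{i+4}=c_{i+3}+c_{i+1}$. Substituting $c_{j+3}=\kappa-c_j$ gives $c_i=c_{i+1}$.

Let $\lambda$ be the common value of the $c_i$. In either case, the first split used above shows that tight solutions have weight $\lambda(m-q)$.

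**Step 4: $\gamma(A)=0$ when $|A|=t+3$.** Complete $A$ to a split by one arc with $3-s$ vertices and load $s$, and $q-2$ arcs of three vertices. Then (8) reads $\lambda(m-q)=\lambda(m-q)+\gamma(A)$.

Every chord outside $D$ joins the ends of an arc with at most $t+3$ vertices. Hence $a=\lambda\chi^C$ outside $D$.

**Step 5: the case $|W|=1$, $q=2$.** Here $m=t+5\ge7$. For $\ell\in\{2,3\}$, the chord $\{i,i+\ell+1\}$ closes two arcs, whose complements have $\ell\ge2$ and $m-\ell-2\ge2$ vertices. Giving load $1$ to the complement in each case yields
$$c_i+c_{i+\ell}=c_{i-1}+c_{i+\ell+1}.$$
The differences $c_{i+1}-c_i$ therefore have periods $3$ and $4$, so they are all equal. They sum to zero, hence $c$ is constant.

Every chord closes an arc with at most $m-2$ vertices, so it is the only chord of some tight solution. By (8), all chords have the same weight. Subtracting this value on $E(V(C))$ leaves a multiple of $\chi^C$. □

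## B Proof of Proposition 1

We apply Lemma 2 with $b=\chi^C$. This vector violates (3) at $(0,3;1,2)$, so $b\notin\mathcal L$. Note that $n\ge6p-3$ is equivalent to $n\le2t+3$.

### B.1 Necessity

If neither (i) nor (ii) holds, at least one of the following cases occurs.

**Case $s=0$, $h\ge1$.** No tight solution uses an edge of $\delta(W)$. Apply Lemma 2(a) to the unit vector of an edge $uw$ at $(u,u';w,w')$, where $u,u'\in V(C)$ and $w,w'\in W$.

**Case $m\ge2t+6$.** By Proposition 2, no tight solution uses the long chord $\{0,t+3\}$. Apply Lemma 2(a) to its unit vector at $(0,1;t+3,t+4)$. All four edges involved are chords.

**Case $m=n$, $p=2$** (see [8]). The tight solutions correspond to the $n(n-5)/2$ splits into two arcs of at least three vertices. Apply Lemma 2(b).

**Case $m=n$, $p\ge3$, $n\in\{2t+4,2t+5\}$.** Here $n\ge6p-5\ge13$. Let $Z=\{0\}$ if $n$ is odd, and $Z=\{0,n/2\}$ if $n$ is even. Let $R$ consist of the edges $\{z-1,z\}$ and $\{z,z+d\}$ with $z\in Z$ and $2\le d\le t+2$.

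An arc with between $3$ and $t+3$ vertices has its closing chord in $R$ exactly when it starts at a vertex of $Z$. In a tight solution, an arc starts at $z$ exactly when $\{z-1,z\}$ is absent. Hence $x(R)=|Z|$ for all tight solutions. Apply Lemma 2(a) to $\chi^R$ at $(0,4;2,-2)$. The four edges involved are chords, and only $\{0,2\}$ lies in $R$.

**Case $t=0$, $m=5$.** Here $q=2$ and $s=1$. Every tight solution has an arc of three vertices with load $0$ and an arc of two vertices with load $1$, so it uses exactly one chord. If $n>6$, apply Lemma 2(a) to the incidence vector of the set of chords at $(0,w;2,w')$, where $w,w'\in W$. If $n=6$, there are $5<9$ tight solutions.

**Cases $(n,p,m)=(6,2,4)$ and $(7,2,6)$.** In the first, the arc sizes $(1,3)$ and $(2,2)$ give $4+4<9$ tight solutions. In the second, the sizes $(2,4)$ and $(3,3)$ give $6+6<14$. Apply Lemma 2(b).

### B.2 Sufficiency of (i)

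Let $m=n\le2t+3$ and $p\ge3$, so that $t\ge6$. We use the usual diagonalization of a cyclic shift. The complexification of $\mathcal A$ is invariant under the rotation of $C$, which has finite order, so it is spanned by eigenvectors of the rotation. It suffices to show that each of them is in the complex span of $\mathcal L$ and $\chi^C$.

Such an eigenvector has the form $a_{u,u+d}=\zeta^u\psi(d)$ for $1\le d\le n-1$, where $\zeta^n=1$. Since edges are undirected,
$$\psi(n-d)=\zeta^{-d}\psi(d).\tag{9}$$
For $d\in\{t+1,t+2\}$, both $d$ and $n-d$ lie in $\{2,\dots,t+2\}$. Also, every edge is of the form $\{u,u+d\}$ with $1\le d\le t+2$.

The cycle obtained by closing the arc of $\ell$ vertices starting at $u$ has weight $\zeta^u\phi(\ell)$, where
$$\phi(\ell)=\psi(1)(1+\zeta+\dots+\zeta^{\ell-2})+\psi(\ell-1),\qquad3\le\ell\le t+3.$$
Since $p\ge3$, two consecutive arcs of sizes $\ell,\ell'\ge3$ with $\ell+\ell'\le t+6$ extend to a tight solution. Keeping the other arcs fixed, we see that for such sizes
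$$\phi(\ell)+\zeta^\ell\phi(\ell')\ \text{ depends only on }\ \ell+\ell'.\tag{10}$$

**Case $\zeta=1$.** By (10), $\phi(\ell+1)-\phi(\ell)=\phi(4)-\phi(3)$ for $3\le\ell\le t+2$. Thus $\psi$ is an affine function on $\{2,\dots,t+2\}$. By (9) it takes the same value at the distinct points $t+2$ and $n-t-2$, so it is constant there. Hence $a$ is constant on the chords and constant on $C$, as required.

**Case $\zeta\ne1$.** Interchanging $\ell$ and $\ell'$ in (10) gives
$$\phi(\ell)(1-\zeta^{\ell'})=\phi(\ell')(1-\zeta^\ell).$$
We claim that, for some $\kappa$, we have $\phi(\ell)=\kappa(1-\zeta^\ell)$ for all $3\le\ell\le t+3$. If $\zeta^3\ne1$, take $\ell'=3$.

If $\zeta^3=1$, taking $\ell'=4$ proves the claim for $\ell\le t+2$, and in particular $\phi(3)=0$. The tight solution with arc sizes $(t+3,3,\dots,3)$ starting at $u$ then has weight $\zeta^u\phi(t+3)$. This is independent of $u$, so $\phi(t+3)=0$. Since $\zeta$ has order $3$, both $n$ and $t$ are multiples of $3$. Thus $1-\zeta^{t+3}=0$, and the claim follows.

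Put $\sigma=\psi(1)/(1-\zeta)$, $\alpha=\kappa-\sigma$ and $\beta=\sigma-\kappa\zeta$. Then
$$\psi(1)=\alpha\zeta+\beta,\qquad\psi(d)=\alpha+\beta\zeta^d\quad(2\le d\le t+2).$$
Substituting in (9) gives $(\alpha-\beta)(1-\zeta^{-d})=0$ for $d=t+1$ and $d=t+2$. As $\zeta\ne1$, we get $\alpha=\beta$. Therefore $a_{uv}=\alpha(\zeta^u+\zeta^v)$ on every edge, and $a$ is additive.

### B.3 Sufficiency of (ii)

Here $D=\emptyset$, so the result follows from Lemma 4 whenever that lemma applies. This includes all cases with $t\ge2$.

If $t=1$, then (5) and $m\le7$ leave $(m,s)=(5,2)$ and $(m,s)=(6,1)$. In the latter case $h\ge1$, because $(7,2,6)$ is excluded. Lemma 4 covers both.

If $t=0$, the only case left is $m=4$, $q=s=2$, $h\ge1$. A tight solution then covers $V(C)$ and two vertices $w,w'\in W$ by two triangles, in one of two ways:

- type I: $V(C)\setminus\{u\}$ and $\{u,w,w'\}$;
- type II: $\{u,u+1,w\}$ and $\{u+2,u+3,w'\}$.

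The rest of $W$ is partitioned arbitrarily into triangles.

Let $a\in\mathcal A$, fix $u,u'\in V(C)$, and put $g(w)=a_{uw}-a_{u'w}$. Comparing the type I solutions for $u$ and $u'$ shows that $g(w)+g(w')$ is the same for all pairs $w\ne w'$. Hence $g$ is constant. So $a$ agrees with an additive vector on $\delta(W)$, and we may assume that it vanishes there.

Type II now shows that the weight of a triangle partition of $W\setminus\{w,w'\}$ does not depend on $w,w'$. Type I then shows that $a$ is constant on $E(W)$. Since $\chi^{E(W)}-\chi^{E(V(C))}\in\mathcal L$, we may take this constant to be $0$.

After subtracting a multiple of $\chi^C$, the four triangles in $V(C)$ and the two perfect matchings of $C$ all have weight $0$. In particular $a(C)=0$. The two triangles containing a chord $e$ have total weight $a(C)+2a_e$, so both chords have weight $0$. It follows that any two edges of $C$ have weights summing to $0$, so $a=0$. □

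## C Proof of Proposition 3

Let $b=\chi^C+\frac12\chi^D$. This vector violates (3) at $(0,3;1,2)$, so $b\notin\mathcal L$. Let $ax$ be constant on the tight solutions of (6). These include the tight solutions of (4), which use no long chord. By Lemma 4, after subtracting an element of $\mathcal L+\mathbb Rb$, we may assume that $a$ vanishes outside $D$. Then $ax=0$ for every tight solution of (6).

It remains to prove that $a=0$ on $D$. We may assume that $m\ge2t+6$, and then (5) gives $q\ge3$.

**Claim.** *Let $K$ be a cycle formed by two disjoint arcs and two long chords $e,f$, with $|K|\le t+s+1$. Suppose that $V(C)\setminus V(K)$ consists of two arcs, separated by those of $K$, with $r_1,r_2\ge3$ vertices. Then $a_e+a_f=0$.*

To prove the claim, choose $j_1\in\{0,\dots,s\}$ such that the remainder of $r_1+j_1$ modulo $3$ is at most $2-s$. Put $j_2=s-j_1$. By (5),
$$(r_1+j_1)+(r_2+j_2)=3q+t-|K|\ge3(q-1)+2-s.$$
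Hence $\lfloor(r_1+j_1)/3\rfloor+\lfloor(r_2+j_2)/3\rfloor\ge q-1$. Both terms are positive and $q-1\ge2$. We can therefore write $q-1=q_1+q_2$ with $q_i\ge1$ and $3q_i\le r_i+j_i$.

Divide the $i$-th remaining arc into $q_i-1$ arcs of three vertices, closed with load $0$, and one arc of at least $3-j_i$ vertices, closed with load $j_i$. Add $K$, and $h$ triangles on the rest of $W$. This gives $1+(q-1)+h=p$ cycles, so it is a solution. It uses $m-q-1$ edges of $C$. Its only long chords are $e$ and $f$, because a long chord cannot close an arc in a solution. Thus it is tight for (6), which proves the claim.

Since $t\ge2$ and $s\ge1$, the claim applies to the following cycles.

- If $\{u,v\}$ and $\{u,v+1\}$ are long, the triangle $\{u,v,v+1\}$ has $r_1,r_2\ge t+2$. Hence
$$a_{uv}+a_{u,v+1}=0.\tag{11}$$
- If $\{u,v\}$ is long, the cycle $(u,u+1,v+1,v)$ has $r_1,r_2\ge t+1$. Hence
$$a_{uv}+a_{u+1,v+1}=0.\tag{12}$$

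**Case $m\ge2t+7$.** For $v=u+t+3$, the chords $\{u,v\}$, $\{u,v+1\}$ and $\{u+1,v+1\}$ are long. By (11), applied at $u$ and at $v+1$, and by (12), any two of their weights sum to zero. So all three vanish. Repeated use of (11) shows that every long chord at $u$ has weight $0$.

**Case $m=2t+6$.** The long chords are the diameters of $C$. Put $y_u=a_{u,u+t+3}$. Then $y_{u+t+3}=y_u$, and $y_{u+1}=-y_u$ by (12). If $t$ is even, this gives $y=0$.

If $t$ is odd, then $t\ge3$, and $t+s=3q-6$ by (5). Being a multiple of $3$ larger than $3$, $t+s$ is at least $6$. The claim therefore applies to the arcs $[u,u+2]$ and $[u+t+3,u+t+5]$ joined by two diameters, for which $r_1=r_2=t$. It gives $y_u+y_{u+2}=0$. Since $y_{u+2}=y_u$, again $y=0$. □

## D Proof of Proposition 4

Let $b$ be the incidence vector of $\delta(S_1,\dots,S_k)$. If two shores have at least two vertices each, then $b$ violates (3), so $b\notin\mathcal L$.

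In a tight solution, exactly one cycle $K$ is not contained in a shore, and it consists of a path in some $S_i$, a path in some $S_j$, and two edges joining them. The other $p-1$ cycles lie inside shores. Hence $\sum_\ell h_\ell=p-1$, each $S_\ell$ contains exactly $h_\ell$ cycles, and $K$ has at most $s_i$ vertices in $S_i$ and at most $s_j$ in $S_j$.

**Case $k\ge3$.** Suppose that (7) defines a facet. Then a tight solution exists. There is at most one singleton shore, since two of them would force $K$ to have only two vertices.

Given two shores, name them $S_i,S_j$ so that $|S_j|\ge2$. Take $u\in S_i$, $v,v'\in S_j$, and $u'$ in a third shore. If no tight solution joined $S_i$ to $S_j$, Lemma 2(a) would apply to the unit vector of $uv$ at $(u,u';v,v')$. So some tight solution joins them. This gives $s_i+s_j\ge3$, and $h_\ell\ge1$ for $\ell\notin\{i,j\}$. As the pair was arbitrary, (iii) holds.

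Conversely, assume (iii) and let $a\in\mathcal A$. Any two shores can be named $S_i,S_j$ with $s_i\ge1$ and $s_j=2$. Every triangle $\{u,v,v'\}$ with $u\in S_i$ and $v,v'\in S_j$ then extends to a tight solution, in which each other shore $S_\ell$ is partitioned arbitrarily into $h_\ell$ cycles. Since $k\ge3$, Lemma 1 applies to every shore, and we may assume that $a$ vanishes inside all shores.

Now $a_{uv}+a_{uv'}$ equals the common weight $a_0$ of the tight solutions. As $|S_j|\ge3$, it follows that $a_{uv}=a_0/2$ on all edges between $S_i$ and $S_j$. So $a$ is a multiple of $b$.

For $k=2$ we use the fact that a vector constant on each of $E(S_1)$, $E(S_2)$ and $\delta(S_1)$ lies in $\mathcal L+\mathbb Rb$. Below, $u,u'\in S_1$ and $v,v'\in S_2$.

**Case $k=2$, $n=3p+1$.** Let $a\in\mathcal A$. As in [2], compare two tight solutions that differ only in having $K=(u,v,v',u')$ or $K=(u,v',v,u')$. This gives (3) across the cut, so we may assume that $a=0$ on $\delta(S_1)$.

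If $|S_2|\ge5$, take $K=\{u,u',v\}$ and keep the part of the solution in $S_1$ fixed. By Lemma 1, $a$ is additive on every $S_2\setminus\{v\}$, and hence on $S_2$, say with numbers $\mu_v$. The weight of the solution is a constant minus $2\mu_v$. Thus $\mu$ is constant, and $a$ is constant on $E(S_2)$. This conclusion is trivial if $|S_2|=2$. The same argument applies to $S_1$, so (7) defines a facet.

**Case $k=2$, $n=3p$.** Let $s_1=1$ and $s_2=2$. Then $K$ is a triangle $\{u,v,v'\}$. A shore with fewer than five vertices rules out a facet:

- If $|S_1|=1$, then $b\in\mathcal L$.
- If $S_1=\{1,2,3,4\}$, all tight solutions satisfy $x_{12}+x_{34}=1$. Apply Lemma 2(a) at $(1,3;2,4)$.
- If $S_2=\{v,v'\}$, all tight solutions satisfy $x_{uv}-x_{uv'}=0$. Apply Lemma 2(a) at $(u,u';v,v')$.

Otherwise $|S_1|\ge7$ and $|S_2|\ge5$. Let $a\in\mathcal A$. By Lemma 1, $a$ is additive on every $S_1\setminus\{u\}$, hence on $S_1$, and we may assume that $a=0$ on $E(S_1)$. Then $a_{uv}+a_{uv'}$ does not depend on $u$, for any $v\ne v'$. Since $|S_2|\ge3$, neither does $a_{uv}$. So we may also assume that $a=0$ on $\delta(S_1)$.

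Take $Z\subseteq S_2$ with $|Z|=5$, and fix a partition of $S_2\setminus Z$ into triangles. The tight solutions containing these triangles show that
$$a_{vv'}+a\big(E(Z\setminus\{v,v'\})\big)\tag{13}$$
is the same for all distinct $v,v'\in Z$. This quantity equals $2a_{vv'}+a(E(Z))-d_v-d_{v'}$, where $d_v=a(\delta(v)\cap E(Z))$. Hence $a$ is additive on $Z$, say with numbers $\mu_v$. Now (13) equals $2\sum_{z\in Z}\mu_z-\mu_v-\mu_{v'}$, so $a_{vv'}=\mu_v+\mu_{v'}$ is constant on $E(Z)$. Any two edges of $E(S_2)$ lie in a common such set $Z$. Thus $a$ is constant on $E(S_2)$, and (7) defines a facet. □
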